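\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{center}
{\bf\Large Sequencing and task failures when uptimes are mixtures of exponentials: a pyramidal sequence is optimal}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Tasks of known lengths are processed in a fixed order on a machine with independent and identically distributed uptimes, and each failure forces the task in progress to start again. We prove that if the uptime distribution is any mixture of exponentials, then the expected makespan is minimized by a pyramidal sequence, in which the task lengths first rise and then fall. The number and lengths of the tasks are arbitrary, and repair times are allowed. The shortest processing time first rule (SPT) has been reported to be optimal for this class. We show that it fails on some batch for every non-exponential mixture with finite mean, although it does minimize expected flow time. Finding a sequence of least expected makespan is NP-hard for mixtures of three exponentials, and has a fully polynomial approximation scheme for any fixed number of exponentials. The pyramidal property does not extend to all distributions with decreasing failure rate.
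\end{abstract}

\section{Problem Description and Literature Review}

A single machine has to process $n$ tasks of known lengths. It alternates between repairs and uptimes, and the uptimes are independent and identically distributed (i.i.d.). A failure destroys the work done on the current task, which is attempted again when the machine comes back up. This is the {\it preempt-repeat} model \cite{BFMK90}. The order of the tasks is chosen in advance, with the aim of minimizing the expected makespan, that is, the expected time at which the last task is finished. For exponential uptimes the order is irrelevant. Otherwise it matters, because each task passes a machine of random age to its successor. We determine the shape of an optimal order when the uptime distribution is a mixture of exponentials.

Our starting point is the paper of Zhu, Paul and Aytug \cite{ZPA25}, in which failures follow a non-homogeneous Poisson process. Under smallness conditions on the intensity or on the tasks, they show that shortest processing time first (SPT) is optimal for a decreasing intensity and longest processing time first (LPT) for an increasing one. They single out the case of i.i.d.\ non-exponential uptimes as especially difficult, and little is known about it. Adiri et al.\ \cite{ABFK89} showed that SPT minimizes expected flow time when uptimes are exponential, or when there is only one breakdown and its distribution function is concave. Kasap, Aytug and Paul \cite{KAP06,KAP08} showed that LPT minimizes the expected makespan of two tasks when the uptime density is increasing. Cai, Sun and Zhou \cite{CSZ03} allow general uptimes, but attach a separate breakdown process to each task. Asmussen et al.\ \cite{AFL08} study the tail of the completion time of one task.

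The closest work is that of Aytug and Paul \cite{AP12}. As reported in \cite{ZPA25}, its result is that SPT minimizes both expected makespan and expected flow time, for any number of tasks, whenever the uptime distribution is a mixture of exponentials. We take this statement from \cite{ZPA25} and have not examined the original proof. In this form its makespan part is incorrect: Table~\ref{table1} gives a counterexample with four tasks that can be checked by hand. Our main theorem supplies the structure that holds in its place.

Orders with a single peak or valley are familiar from other problems. They arise for travelling salesman problems with Monge-type costs \cite{BDD98}, and in minimizing the variance of completion times, where an optimal order is V-shaped \cite{EC77} and yet NP-hard to find \cite{Kub93}. Our results follow the same pattern. Here, however, the expected duration of a task depends on the lengths and the order of all its predecessors.

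\medskip
\noindent{\bf Real-world settings:} Mixtures of exponentials have decreasing failure rate (DFR) and describe machines whose failures come in bursts. They include the hyperexponential and Pareto (Lomax) distributions and the Weibull distributions with shape parameter below one; see \cite{FW98}. Weibull distributions of this kind fit the times between failures of large computing systems \cite{SG10}, where an interrupted task that has no checkpoint must be rerun.

\medskip
\noindent{\bf Technical challenges:} Exchanging two adjacent tasks changes the age distribution inherited by all later tasks, so its effect is not local. We instead move a short task across a whole block of longer ones. To evaluate this move, we diagonalize the Markov chain generated by repeating the short task. The transition matrices of tasks of different lengths do not commute in general. Nevertheless, in this basis every longer task shifts all coordinates in one direction and every shorter task shifts them in the other. We combine this sign property with an identity obtained by reversing time.

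\medskip
\noindent{\bf Summary of Results:} All results concern fixed sequences. For every mixture of exponentials and every finite mean repair time, some pyramidal sequence minimizes the expected makespan (Theorem~\ref{thm:main}). For a finite mixture that is not exponential, every optimal sequence is pyramidal. The conclusion cannot be strengthened to SPT, which fails on some batch for every strictly DFR distribution with finite mean (Proposition~\ref{prop:spt}). The hypothesis cannot be weakened to DFR (Proposition~\ref{prop:dfr}). Finding an optimal sequence is NP-hard for three exponentials, and for two if the mean repair time is part of the input (Theorem~\ref{thm:hard}). For any fixed number of exponentials, the pyramidal structure gives a fully polynomial approximation scheme (Theorem~\ref{thm:fptas}). Finally, we confirm the flow time part of the statement attributed to \cite{AP12}, with repair times allowed (Theorem~\ref{thm:flow}).

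\section{Analysis and Results}

We set up the model, show on batches with two task lengths why SPT fails, and then treat arbitrary batches. All proofs are in the Appendix.

The uptimes are i.i.d.\ with a continuous, positive survival function $G$, and the first one begins at time $0$. We write $H(x)=\int_0^xG(s)\,ds$. Repair times are i.i.d., independent of the uptimes, and have mean $r\in[0,\infty)$. The case $r=0$ is the model without repairs. The machine is never left idle. A {\it sequence} $\sigma=(a_1,\ldots,a_n)$ lists the task lengths in processing order. We put $A_j=a_1+\cdots+a_j$ and $A_0=0$, and denote the expected makespan by $M(\sigma)$. A sequence is {\it optimal} if no rearrangement of it has a smaller value of $M$.

\begin{lemma}\label{lem:formula}
Let $u_i$ be the expected number of uptimes that begin with task $i$. Then
\begin{equation}\label{eq:formula}
\sum_{i=1}^{j}u_i\,G(A_j-A_{i-1})=1\quad(1\le j\le n),
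\qquad
M(\sigma)=\sum_{i=1}^{n}u_i\bigl(H(A_n-A_{i-1})+r\bigr)-r .
\end{equation}
\end{lemma}

The uptime distribution is DFR if $\log G$ is convex, and strictly DFR if $\log G$ is strictly convex. It is a {\it mixture of exponentials} if
\[
G(x)=\int_{(0,\infty)}e^{-\lambda x}\,w(d\lambda)
\]
for a probability measure $w$. By H\"older's inequality, every such mixture is either exponential or strictly DFR.

\subsection{Two Task Lengths}

A machine that has just finished a task has been up for at least the length of that task. Under DFR, a long task therefore leaves a reliable machine behind, and this benefit is lost if the long task comes last.

\begin{proposition}\label{prop:spt}
Assume that the uptime distribution is strictly DFR with finite mean, and let $a>0$ and $r\ge0$. Consider $n$ tasks of length $a$ and one of length $2a$. For all sufficiently large $n$,
\[
M(a,\ldots,a,2a,a)<M(a,\ldots,a,a,2a).
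\]
In particular, SPT is not optimal.
\end{proposition}

\subsection{$n$ Tasks}

A sequence $(a_1,\ldots,a_n)$ is {\it pyramidal} if $a_1\le\cdots\le a_j\ge\cdots\ge a_n$ for some $j$. SPT and LPT are the two extreme cases. The following is our main result.

\begin{theorem}\label{thm:main}
Assume that the uptime distribution is a mixture of exponentials, and let $r\ge0$.

(i) Every batch of tasks has an optimal sequence that is pyramidal.

(ii) If the mixture is finite and has at least two distinct rates, then every optimal sequence is pyramidal.
\end{theorem}

\begin{remark}
An optimal sequence can thus be built from the outside in. Take the tasks in increasing order of length, and put each in the first or the last free position. This leaves at most $2^{n-1}$ candidates. If the distinct lengths, in increasing order, occur $n_1,\ldots,n_s$ times, there are only $\prod_{i<s}(n_i+1)$ candidates, and each can be evaluated by Lemma~\ref{lem:formula}.
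\end{remark}

A decreasing failure rate alone does not give this structure.

\begin{proposition}\label{prop:dfr}
Let the failure rate be $1$ up to age $4$ and $1/2$ afterwards, and let $r\ge0$. For tasks of lengths $1,2,2$, the only optimal sequence is $(2,1,2)$.
\end{proposition}

\subsection{Computing an Optimal Sequence}

It remains to decide on which side of the peak each task belongs. Unless P${}={}$NP, no polynomial-time rule does this exactly. In this subsection all input numbers are rational and written in binary.

\begin{theorem}\label{thm:hard}
Finding an optimal sequence is NP-hard in each of the following settings.

(i) The uptime distribution is any fixed finite mixture of exponentials with at least two distinct rates, and the input consists of the task lengths and $r$.

(ii) $r=0$, and the input consists of the task lengths and a mixture of three exponentials.
\end{theorem}

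Theorem~\ref{thm:main} does, however, allow us to come arbitrarily close to the optimum.

\begin{theorem}\label{thm:fptas}
Fix $d$. Given the task lengths, $r$, a mixture of $d$ exponentials and $\varepsilon\in(0,1)$, one can find a sequence whose expected makespan is at most $1+\varepsilon$ times the minimum, in time polynomial in $1/\varepsilon$ and the length of the input.
\end{theorem}

\subsection{Flow Time}

The expected flow time of $(a_1,\ldots,a_n)$ is $\sum_{j=1}^nM(a_1,\ldots,a_j)$. For $r=0$, the next statement is the one attributed to \cite{AP12}. In view of Proposition~\ref{prop:spt}, we give an independent proof.

\begin{theorem}\label{thm:flow}
If the uptime distribution is a mixture of exponentials and $r\ge0$, then SPT minimizes the expected flow time among all sequences.
\end{theorem}

\section{Numerical Results and Discussion}

Take $r=0$ and the Pareto survival function
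\[
G(x)=(1+x)^{-2}=\int_0^\infty e^{-\lambda x}\,\lambda e^{-\lambda}\,d\lambda,
\]
for which $H(x)=x/(1+x)$. Table~\ref{table1} solves \eqref{eq:formula} for the batch $1,1,1,2$. SPT gives $11519/1080$, whereas $(1,1,2,1)$ gives the smaller value $15343/1440$.

\begin{table}[htbp]
\centering
\begin{tabular}{c|cccc|c}
\hline
Sequence & $u_1$ & $u_2$ & $u_3$ & $u_4$ & Expected makespan\\
\hline
$(1,1,1,2)$ & $4$ & $20/9$ & $163/81$ & $4369/720$ & $10.6657$\\
$(1,1,2,1)$ & $4$ & $20/9$ & $631/100$ & $649/400$ & $\mathbf{10.6549}$\\
$(1,2,1,1)$ & $4$ & $27/4$ & $669/400$ & $1559/900$ & $10.7144$\\
$(2,1,1,1)$ & $9$ & $7/4$ & $401/225$ & $57361/32400$ & $10.8858$\\
\hline
\end{tabular}
\caption{A mixture of exponentials for which SPT is not optimal.}
\label{table1}
\end{table}

\noindent{\bf The loss from using SPT:} The loss in Table~\ref{table1} is small, but with long repairs it can exceed $11$ percent. Let $G(x)=\delta e^{-x}+(1-\delta)e^{-x/\delta}$, and call the two components good and bad. Take one task of length $\sqrt\delta$ and many equal, much shorter tasks. Place short tasks of total length $x$ before the long task and of total length $y$ after it. We let $r\to\infty$, so that $M/r$ tends to the expected number of failures. We then let the length of the short tasks tend to $0$, and finally let $\delta\to0$.

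In the limit the machine starts bad, and during the short tasks it switches between good and bad at rate $1$ in each direction. While bad, it fails at rate $1/\delta$. To leading order, the long task causes $1/\delta$ failures on average if it finds the machine bad and none otherwise, and it leaves the machine good. Hence $\delta M/r$ tends to
\[
\int_0^x\frac{1+e^{-2t}}{2}\,dt+\frac{1+e^{-2x}}{2}+\int_0^y\frac{1-e^{-2t}}{2}\,dt
=\frac{x+y+1}{2}+\frac{e^{-2x}+e^{-2y}}{4}.
\]
SPT with $(x,y)=(2,0)$ gives $1.754\ldots$, and $(x,y)=(1,1)$ gives $1.567\ldots$. The ratio exceeds $1.11$.

\section{Conclusions}

When uptimes are mixtures of exponentials, the expected makespan is minimized by keeping the long tasks together and placing shorter ones on either side. For a fixed number of exponentials, the best division between the two sides can be approximated efficiently, although finding it exactly is NP-hard in general. We do not know whether Theorem~\ref{thm:main}(i) holds for all log-convex uptime densities, a class that lies between the mixtures of exponentials and the DFR distributions. We have also not considered policies that reorder the remaining tasks after a failure.

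\begin{thebibliography}{BFMK90}

\bibitem[ABFK89]{ABFK89}
I.~Adiri, J.~Bruno, E.~Frostig, and A.H.G. Rinnooy Kan.
\newblock Single machine flow-time scheduling with a single breakdown.
\newblock {\em Acta Informatica}, 26:679--696, 1989.

\bibitem[AFL$^+$08]{AFL08}
S.~Asmussen, P.~Fiorini, L.~Lipsky, T.~Rolski, and R.~Sheahan.
\newblock Asymptotic behavior of total times for jobs that must start over if a failure occurs.
\newblock {\em Mathematics of Operations Research}, 33(4):932--944, 2008.

\bibitem[AP12]{AP12}
H.~Aytug and A.~Paul.
\newblock Sequencing jobs on a non-Markovian machine with random disruptions.
\newblock {\em IIE Transactions}, 44(8):671--680, 2012.

\bibitem[BDD$^+$98]{BDD98}
R.E. Burkard, V.G. De\u{\i}neko, R.~van Dal, J.A.A. van der Veen, and G.J. Woeginger.
\newblock Well-solvable special cases of the traveling salesman problem: a survey.
\newblock {\em SIAM Review}, 40(3):496--546, 1998.

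\bibitem[BFMK90]{BFMK90}
J.~Birge, J.B.G. Frenk, J.~Mittenthal, and A.H.G. Rinnooy Kan.
\newblock Single-machine scheduling subject to stochastic breakdowns.
\newblock {\em Naval Research Logistics}, 37:661--677, 1990.

\bibitem[CSZ03]{CSZ03}
X.~Cai, X.~Sun, and X.~Zhou.
\newblock Stochastic scheduling with preemptive-repeat machine breakdowns to minimize the expected weighted flow time.
\newblock {\em Probability in the Engineering and Informational Sciences}, 17(4):467--485, 2003.

\bibitem[EC77]{EC77}
S.~Eilon and I.G. Chowdhury.
\newblock Minimising waiting time variance in the single machine problem.
\newblock {\em Management Science}, 23(6):567--575, 1977.

\bibitem[FW98]{FW98}
A.~Feldmann and W.~Whitt.
\newblock Fitting mixtures of exponentials to long-tail distributions to analyze network performance models.
\newblock {\em Performance Evaluation}, 31:245--279, 1998.

\bibitem[GJ79]{GJ79}
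M.R. Garey and D.S. Johnson.
\newblock {\em Computers and Intractability}.
\newblock Freeman, 1979.

\bibitem[KAP06]{KAP06}
N.~Kasap, H.~Aytug, and A.~Paul.
\newblock Minimizing makespan on a single machine subject to random breakdowns.
\newblock {\em Operations Research Letters}, 34(1):29--36, 2006.

\bibitem[KAP08]{KAP08}
N.~Kasap, H.~Aytug, and A.~Paul.
\newblock Erratum to ``Minimizing makespan on a single machine subject to random breakdowns''.
\newblock {\em Operations Research Letters}, 36:140, 2008.

\bibitem[Kei79]{Kei79}
J.~Keilson.
\newblock {\em Markov Chain Models: Rarity and Exponentiality}.
\newblock Springer, 1979.

\bibitem[Kub93]{Kub93}
W.~Kubiak.
\newblock Completion time variance minimization on a single machine is difficult.
\newblock {\em Operations Research Letters}, 14(1):49--59, 1993.

\bibitem[SG10]{SG10}
B.~Schroeder and G.A. Gibson.
\newblock A large-scale study of failures in high-performance computing systems.
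\newblock {\em IEEE Transactions on Dependable and Secure Computing}, 7(4):337--350, 2010.

\bibitem[Woe00]{Woe00}
G.J. Woeginger.
\newblock When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?
\newblock {\em INFORMS Journal on Computing}, 12(1):57--74, 2000.

\bibitem[ZPA25]{ZPA25}
L.~Zhu, A.~Paul, and H.~Aytug.
\newblock Sequencing, task failures, and capacity when failures are driven by a non-homogeneous Poisson process.
\newblock arXiv:2506.06900, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Technical Proofs}

\subsection{Proofs of Lemma~\ref{lem:formula}, Proposition~\ref{prop:spt} and Proposition~\ref{prop:dfr}}

\noindent{\bf Proof of Lemma~\ref{lem:formula}.}
Whether an uptime is needed, and with which task it begins, is determined by the earlier uptimes and is therefore independent of its length. In particular $u_i\le1/G(a_i)<\infty$. An uptime that begins with task $i$ completes task $j\ge i$ with probability $G(A_j-A_{i-1})$. Each task is completed exactly once, which gives the linear system. The same uptime is in use for an expected time $H(A_n-A_{i-1})$, and every uptime but the last is followed by a repair. This gives $M(\sigma)$.
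\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:spt}.}
Choose the time unit so that $a=1$, and write $1^n$ for $n$ unit tasks. Let $t(x)$ be the expected duration of a unit task started when the current uptime has age $x$. Put $C=r+t(0)=(H(1)+r)/G(1)$. Conditioning on the first attempt gives
\[
t(x)=C-\frac{G(x+1)}{G(x)}\left(C-\int_0^1\frac{G(x+s)}{G(x+1)}\,ds\right).
\]
By strict log-convexity, both $G(x+1)/G(x)$ and the term in parentheses are strictly increasing in $x$. The latter equals $r/G(1)\ge0$ at $x=0$. Hence $t(1)>t(2)$.

The ages at the completions of successive unit tasks form an irreducible aperiodic Markov chain on $\{1,2,\ldots\}$. It moves from $j$ to $j+1$ with probability $G(j+1)/G(j)$, and otherwise to $1$. Since the mean uptime is finite, its law converges to $\pi_j=G(j)/\sum_{i\ge1}G(i)$. The expected duration of any task is a bounded function of the starting age, so
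\[
M(1^n,2)-M(1^{n-1},2)\longrightarrow\sum_j\pi_jt(j).
\]
A task of length $2$ turns the age law $\pi$ into a law $\pi'$ with $\pi'_j=\pi_{j-2}G(j)/G(j-2)=\pi_j$ for $j\ge3$ and $\pi'_2=\pi_1+\pi_2$. Thus
\[
M(1^{n-1},2,1)-M(1^{n-1},2)\longrightarrow\sum_j\pi'_jt(j).
\]
Subtracting, $M(1^n,2)-M(1^{n-1},2,1)\to\pi_1(t(1)-t(2))>0$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:dfr}.}
For a constant failure rate $1$, every order has expected makespan $M_0=(1+r)\sum_i(e^{a_i}-1)$. Lowering the rate after age $4$ changes only two of the values of $G$ and $H$ in \eqref{eq:formula}. It increases $G(5)$ and $H(5)$ by
\[
\Delta_G=e^{-4}(e^{-1/2}-e^{-1})\qquad\text{and}\qquad\Delta_H=e^{-4}\int_0^1(e^{-s/2}-e^{-s})\,ds.
\]
The integrand increases on $[0,1]$, so $\Delta_H<\Delta_G$. The values $u_1=e^{a_1}$ and $u_2$ do not change, and $u_3$ decreases by $e^{a_1+a_3}\Delta_G$. Therefore
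\[
M(a_1,a_2,a_3)=M_0-e^{a_1}\Bigl[\Delta_G\bigl((1+r)e^{a_3}-1\bigr)-\Delta_H\Bigr].
\]
For $a_3\ge1$ the bracket is positive and strictly increasing in $a_3$. So the minimum is attained only at $a_1=a_3=2$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Until the last paragraph of this subsection, let $G(x)=\sum_{i=1}^dw_ie^{-\lambda_ix}$ with $d\ge2$, $w_i>0$ and $0<\lambda_1<\cdots<\lambda_d$. Each uptime draws a {\it phase} $i$ with probability $w_i$ and is then exponential with rate $\lambda_i$.

Operations on vectors in $\mathbb{R}^d$ are componentwise, and a scalar is identified with that multiple of the all-ones vector $\one$. We put
\[
\av{h}=\sum_iw_ih_i,\qquad q=e^{-\lambda},\qquad m=\av{1/\lambda},
\]
so that $G(b)=\av{q^b}$. A {\it state} is a positive vector $h$ with $\av{h}=1$. It describes a working machine that is in phase $i$ with probability $w_ih_i$. The initial state is $\one$. Define the linear maps
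\[
c_b(h)=\frac{\av{h(1-q^b)}}{G(b)},\qquad T_bh=q^b\bigl(h+c_b(h)\bigr).
\]
Suppose a task of length $b$ starts in state $h$. Its first attempt fails with probability $\av{h(1-q^b)}$. In that case $1/G(b)$ further attempts are needed on average, and the successful one has phase $i$ with probability $w_iq_i^b/G(b)$. So $c_b(h)$ is the expected number of failures, and $T_bh$ is the state at completion. For every vector $h$, with $c=c_b(h)$,
\begin{equation}\label{eq:mass}
\av{T_bh}=\av{h},\qquad c=\av{(h+c)(1-q^b)}.
\end{equation}

For $\sigma=(a_1,\ldots,a_n)$, let $|\sigma|=A_n$, and let $\bar\sigma$ be the reversed sequence. Juxtaposition denotes concatenation. With $h^{(0)}=h$ and $h^{(j)}=T_{a_j}h^{(j-1)}$, put
\[
T_\sigma h=h^{(n)},\qquad N_\sigma(h)=\sum_{j=1}^nc_{a_j}(h^{(j-1)}),\qquad
F_\sigma(h,k)=N_\sigma(h)\av{k}-\av{k\,T_\sigma h}.
\]
The form $F_\sigma$ is bilinear, and $F_\emptyset(h,k)=-\av{hk}$. It expresses the makespan in a way that treats the two ends of a sequence alike.

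\begin{lemma}\label{lem:reverse}
(i) $M(\sigma)=(m+r)\bigl(1+F_\sigma(\one,k_0)\bigr)$, where $k_0$ is the state $(1/\lambda+r)/(m+r)$.

(ii) For all states $h,k$ and all sequences $\alpha,\sigma,\omega$,
\[
F_\sigma(h,k)=F_{\bar\sigma}(k,h),\qquad
F_{\alpha\sigma\omega}(h,k)=N_\alpha(h)+N_{\bar\omega}(k)+F_\sigma(T_\alpha h,T_{\bar\omega}k).
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:reverse}.}
(i) Let $N=N_\sigma(\one)$. By Wald's identity, the uptimes that are begun have expected total length $m(N+1)$. The unused part of the last one has mean $\av{(T_\sigma\one)/\lambda}$, and the repairs take expected time $rN$. Combining the three terms gives (i).

(ii) The definitions give $F_{\alpha\sigma}(h,k)=N_\alpha(h)+F_\sigma(T_\alpha h,k)$. For a single task,
\begin{equation}\label{eq:single}
F_b(h,k)=G(b)\,c_b(h)\,c_b(k)-\av{hkq^b},
\end{equation}
which is symmetric in $h$ and $k$. Hence
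\[
F_{\sigma b}(h,k)=N_\sigma(h)+F_b(k,T_\sigma h)=c_b(k)+F_\sigma(h,T_bk).
\]
Iterating gives $F_{\sigma\omega}(h,k)=N_{\bar\omega}(k)+F_\sigma(h,T_{\bar\omega}k)$. This proves the second identity, and taking $\sigma$ empty proves the first.
\hfill$\Box$

\medskip
The task that we shall move will have length $1$. By Lemma~\ref{lem:reverse}, inserting it between $\alpha$ and $\omega$ costs
\begin{equation}\label{eq:insert}
F_{\alpha1\omega}(h,k)-F_{\alpha\omega}(h,k)=J(T_\alpha h,T_{\bar\omega}k),
\end{equation}
where
\[
J(h,k)=F_1(h,k)-F_\emptyset(h,k)=\av{hk(1-q)}+G(1)c_1(h)c_1(k).
\]
This is an inner product on $\mathbb{R}^d$. We next diagonalize $T_1$ with respect to $J$, in the manner that is standard for reversible Markov chains \cite{Kei79}.

Let $\phi_p=q/(p-q)$. Between two consecutive $q_i$, the function $p\mapsto\av{\phi_p}$ decreases from $+\infty$ to $-\infty$. Let $\cP\subset(0,1]$ consist of the resulting $d-1$ zeros and the point $1$. Thus $(1-p)\av{\phi_p}=0$ on $\cP$. All sums over $p$ below run over $\cP$. For $p\in\cP$ define
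\begin{equation}\label{eq:chi}
\chi_h(p)=\av{h\,\frac{p(1-q)}{p-q}}=\av{h}+(1-p)\av{h\phi_p}.
\end{equation}
In particular $\chi_\one=1$. Let $g_b(x)=(1-x^b)/(1-x)$ for $x>0$, with $g_b(1)=b$. For a state $h$ and $p\in(0,1]$, define
\begin{align*}
\Gamma_{b,h}(p)&=\av{(h+c_b(h))(1-q)\bigl(g_b(q/p)-g_b(q)\bigr)},\\
\Gamma_{\sigma,h}(p)&=\sum_{j=1}^np^{-A_{j-1}}\,\Gamma_{a_j,h^{(j-1)}}(p),
\qquad
E_{\sigma,h}(p)=\frac{p^{|\sigma|}\,\Gamma_{\sigma,h}(p)}{1-p},
\end{align*}
where $E_{\sigma,h}(1)$ is defined by continuity. Note that $\Gamma_{1,h}=0$, because $g_1=1$.

\begin{lemma}\label{lem:spectral}
There are numbers $\rho_p>0$, $p\in\cP$, such that for all states $h,k$ and all sequences $\sigma$,
\begin{align}
\chi_{T_\sigma h}&=p^{|\sigma|}\bigl(\chi_h-\Gamma_{\sigma,h}\bigr)=p^{|\sigma|}\chi_h-(1-p)E_{\sigma,h}\quad\text{on }\cP,\label{eq:evolve}\\
J(h,k)&=\sum_p\rho_p\,\chi_h\chi_k,\label{eq:parseval}\\
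F_\sigma(h,k)-F_\emptyset(h,k)&=\sum_p\rho_p\,\chi_k\bigl(g_{|\sigma|}(p)\chi_h+E_{\sigma,h}\bigr),\label{eq:cost}\\
\sum_p\rho_p\,\chi_kE_{\sigma,h}&=\sum_p\rho_p\,\chi_hE_{\bar\sigma,k}.\label{eq:balance}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:spectral}.}
Let $h$ be any vector and $c=c_b(h)$. By \eqref{eq:chi},
\[
p^b\chi_{h+c}(p)-\chi_{T_bh}(p)=p\av{(h+c)(1-q)\frac{p^b-q^b}{p-q}}=p^b\av{(h+c)(1-q)g_b(q/p)}.
\]
Also $\chi_{h+c}=\chi_h+c$, and $c=\av{(h+c)(1-q)g_b(q)}$ by \eqref{eq:mass}. This proves \eqref{eq:evolve} for one task, and the general case follows by induction. It also shows that $\chi_{T_1h}(p)=p\chi_h(p)$ for every vector $h$.

For $p\in\cP$, the identity $(1-q)\phi_p=q+(1-p)\phi_p$ gives $c_1(\phi_p)=1$. Since $\phi_p+1=p/(p-q)$, we obtain $T_1\phi_p=p\phi_p$ and $J(h,\phi_p)=\chi_h(p)$. For $p,p'\in\cP$, therefore,
\[
p'J(\phi_{p'},\phi_p)=\chi_{T_1\phi_{p'}}(p)=pJ(\phi_{p'},\phi_p).
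\]
So the $d$ vectors $\phi_p$ form a $J$-orthogonal basis. With $\rho_p=1/J(\phi_p,\phi_p)$ we have $k=\sum_p\rho_p\chi_k(p)\phi_p$, and \eqref{eq:parseval} follows.

By the same expansion of $k$, equation \eqref{eq:cost} reduces to
\[
N_\sigma(h)\av{\phi_p}+\av{(h-T_\sigma h)\phi_p}=g_{|\sigma|}(p)\chi_h(p)+E_{\sigma,h}(p),\qquad p\in\cP.
\]
For $p<1$ we have $\av{\phi_p}=0$. The left side is then $(\chi_h-\chi_{T_\sigma h})/(1-p)$ by \eqref{eq:chi}, and \eqref{eq:evolve} applies. For $p=1$ both sides are sums over the tasks of $\sigma$, so it suffices to consider one task $b$. The left side is then $\av{(h+c)\,q\,g_b(q)}$. By \eqref{eq:mass}, the right side is
\[
\av{(h+c)\bigl(bq^b+q(1-q)g_b'(q)\bigr)}.
\]
The two agree because $(1-x)g_b'(x)=g_b(x)-bx^{b-1}$.

Finally, \eqref{eq:balance} follows from \eqref{eq:cost} and $F_\sigma(h,k)=F_{\bar\sigma}(k,h)$.
\hfill$\Box$

\medskip
We now separate the tasks longer than $1$ from those shorter than $1$. Write $\kappa=\log(1/p)$. Call a sequence {\it long} if all its tasks have length at least $1$ and some task has length greater than $1$. Call a state $h$ {\it admissible} if $\chi_h>0$ on $\cP$ and $\chi_h/\kappa$ is nondecreasing in $p$ on $\cP\setminus\{1\}$.

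\begin{lemma}\label{lem:monotone}
(i) Let $\sigma$ be long and let $h$ be any state. The following functions of $p\in(0,1]$, extended continuously to $p=1$, are positive, and
\[
\Gamma_{\sigma,h}/\kappa\ \text{is nonincreasing},\qquad
p^{-|\sigma|}E_{\sigma,h}\ \text{is strictly decreasing},\qquad
E_{\sigma,h}\ \text{is nondecreasing}.
\]

(ii) If $h$ is admissible and $0<b\le1$, then $T_bh$ is admissible.

(iii) The states $\one$ and $k_0$ are admissible.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:monotone}.}
We use the two formulas
\begin{align}
xg_b'(x)&=b(b-1)\int_0^1\frac{sx}{1-s+sx}\,(1-s+sx)^{b-1}\,ds,\label{eq:g1}\\
x^{1-b}g_b'(x)&=b(b-1)\int_0^1(1-s)(1-s+sx)^{-1-b}\,ds.\label{eq:g2}
\end{align}
The first comes from differentiating $g_b(x)=b\int_0^1(1-s+sx)^{b-1}ds$. The second is Taylor's formula for $x^{1-b}$ at $1$, since
\[
x^{1-b}g_b'(x)=\frac{x^{1-b}-1-(1-b)(x-1)}{(x-1)^2}.
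\]
Below, $v$ denotes the positive vector $(h+c_b(h))(1-q)$.

(i) Let $b>1$. We have
\begin{equation}\label{eq:gammaint}
\frac{\Gamma_{b,h}(p)}{\kappa}=\int_0^1\av{v\,xg_b'(x)}dt,\qquad x=qp^{-t}.
\end{equation}
By \eqref{eq:g1}, $xg_b'(x)$ is positive and increasing in $x$. So \eqref{eq:gammaint} is positive and nonincreasing in $p$. The factors $p^{-A_{j-1}}$ are nonincreasing and unit tasks contribute zero, which proves the first claim. The second follows because
\[
p^{-|\sigma|}E_{\sigma,h}=\frac{\Gamma_{\sigma,h}}{\kappa}\cdot\frac{\kappa}{1-p}
\]
and $\kappa/(1-p)$ is strictly decreasing in $p$. For the third, integrate $g_b'$ linearly from $q$ to $q/p$ to get
\[
E_{b,h}(p)=\int_0^1\av{v\,q\,(py)^{b-1}\,y^{1-b}g_b'(y)}dt,\qquad y=q(1-t+t/p).
\]
As $p$ increases, $py$ increases and $y$ decreases. By \eqref{eq:g2}, $y^{1-b}g_b'(y)$ is positive and decreasing in $y$. So $E_{b,h}$ is positive and nondecreasing, and hence so is
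\[
E_{\sigma,h}=\sum_jp^{|\sigma|-A_j}E_{a_j,h^{(j-1)}}.
\]

(ii) For $p\in\cP\setminus\{1\}$, equation \eqref{eq:evolve} and the identity \eqref{eq:gammaint}, which holds for every $b>0$, give
\[
\frac{\chi_{T_bh}(p)}{\kappa}=p^b\,\frac{\chi_h(p)}{\kappa}+\int_0^1p^{b(1-t)}\av{v\,q^b\bigl(-x^{1-b}g_b'(x)\bigr)}dt,\qquad x=qp^{-t}.
\]
For $b\le1$, \eqref{eq:g2} shows that $-x^{1-b}g_b'(x)$ is nonnegative and nonincreasing in $x$. So the right side is positive and nondecreasing in $p$. Also $\chi_{T_bh}(1)=1$.

(iii) The state $\one$ is admissible because $\chi_\one=1$. Next let $p\in\cP\setminus\{1\}$, $y=e^\lambda$ and $z=1/p$. Then
\[
\frac{p(1-q)}{p-q}=\frac{y-1}{y-z},\qquad\frac{y-1}{\lambda}=\int_0^1y^s\,ds,\qquad\av{\frac1{y-z}}=p\av{\phi_p}=0.
\]
Consequently
\[
\chi_{1/\lambda}(p)=\int_0^1\av{\frac{y^s-z^s}{y-z}}ds.
\]
The right side is positive, and it is nonincreasing in $z$ by the concavity of $z^s$. So the state $1/(m\lambda)$ is admissible. The state $k_0$ is a convex combination of $\one$ and $1/(m\lambda)$, and is therefore admissible too.
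\hfill$\Box$

\medskip
The next lemma is the central step. A unit task that separates two long blocks can always be moved with profit across one of them.

\begin{lemma}\label{lem:exchange}
If $h,k$ are admissible and $\beta,\gamma$ are long, then
\[
F_{\beta1\gamma}(h,k)>\min\bigl\{F_{1\beta\gamma}(h,k),\,F_{\beta\gamma1}(h,k)\bigr\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:exchange}.}
The {\it mean} of positive weights $\nu_p$ on $\cP$ is $\theta=\sum_pp\,\nu_p/\sum_p\nu_p$. We use Chebyshev's covariance inequality: $\sum_p\nu_p(p-\theta)\psi(p)\ge0$ for every nondecreasing $\psi$. As $\cP$ has at least two points, the inequality is strict when $\psi$ is strictly increasing.

Let $\theta$ be the mean of the weights $\rho_pp^{|\beta|}\chi_h$, and let $\theta'$ be the mean of the weights $\rho_pp^{|\gamma|}\chi_k$. By Lemma~\ref{lem:reverse}(ii), replacing $(h,\beta,\gamma,k)$ by $(k,\bar\gamma,\bar\beta,h)$ leaves the assertion unchanged, and it interchanges $\theta$ and $\theta'$. So we may assume $\theta\le\theta'$. We show that then
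\[
\Delta:=F_{\beta1\gamma}(h,k)-F_{1\beta\gamma}(h,k)>0.
\]

Put $k'=T_{\bar\gamma}k$, $E=E_{\beta,h}$ and $\bar E=E_{\bar\beta,k'}$. By \eqref{eq:insert}, \eqref{eq:parseval} and \eqref{eq:evolve},
\begin{equation}\label{eq:delta}
\Delta=J(T_\beta h,k')-J(h,T_{\bar\beta}k')=\sum_p\rho_p(1-p)\bigl(\chi_h\bar E-\chi_{k'}E\bigr).
\end{equation}
The function $\chi_{k'}$ may change sign. However, \eqref{eq:balance} gives
\[
Z:=\sum_p\rho_p\chi_{k'}E=\sum_p\rho_p\chi_h\bar E>0.
\]
This equality also allows us to replace $1-p$ by $\theta-p$ in \eqref{eq:delta}, so that
\begin{equation}\label{eq:split}
\Delta=\sum_p\rho_p(\theta-p)\chi_h\bar E+\sum_p\rho_p(p-\theta)\chi_{k'}E .
\end{equation}

The weights $\rho_pp^{|\beta|}\chi_h$ have mean $\theta$, and $p^{-|\beta|}\bar E$ is strictly decreasing by Lemma~\ref{lem:monotone}(i). So the first sum in \eqref{eq:split} is strictly positive.

For the second sum, use \eqref{eq:evolve} to write
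\[
\chi_{k'}=p^{|\gamma|}\chi_k\,\psi,\qquad \psi=1-\Gamma_{\bar\gamma,k}/\chi_k.
\]
On $\cP\setminus\{1\}$, the function $\Gamma_{\bar\gamma,k}/\kappa$ is positive and nonincreasing, while $\chi_k/\kappa$ is positive and nondecreasing. So $\psi$ is nondecreasing and less than $1$ there. Since $\psi(1)=1$, it is nondecreasing on all of $\cP$. Let $\theta''$ be the mean of the positive weights $\nu_p=\rho_pp^{|\gamma|}\chi_kE$. Because $E$ is nondecreasing, Chebyshev's inequality gives $\theta''\ge\theta'\ge\theta$. As $\sum_p\nu_p\psi=Z$, the second sum in \eqref{eq:split} equals
\[
\sum_p\nu_p(p-\theta'')\psi(p)+(\theta''-\theta)Z.
\]
Both terms are nonnegative. Hence $\Delta>0$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
We begin with (ii). Let $\sigma$ be a sequence that is not pyramidal. Repeatedly delete the first or the last remaining task, as long as one of them is a shortest remaining task. If this exhausted $\sigma$, then $\sigma$ would be pyramidal. So the process stops at a segment whose shortest length $a$ is strictly smaller than the lengths at both of its ends.

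Choose the time unit so that $a=1$. Then $\sigma=\alpha\beta1\gamma\omega$, where $\beta$ and $\gamma$ are long, and the deleted parts $\alpha$ and $\omega$ contain only tasks of length at most $1$. By Lemma~\ref{lem:monotone}(ii) and (iii), the states $h=T_\alpha\one$ and $k=T_{\bar\omega}k_0$ are admissible. By Lemmas~\ref{lem:reverse} and~\ref{lem:exchange}, one of $\alpha1\beta\gamma\omega$ and $\alpha\beta\gamma1\omega$ has a strictly smaller expected makespan than $\sigma$. So $\sigma$ is not optimal.

For (i), approximate the mixing measure weakly by finitely supported measures with at least two atoms. The functions $G$ and $H$ converge pointwise. By Lemma~\ref{lem:formula}, $M(\sigma)$ converges for each of the finitely many orders $\sigma$. For each approximation the minimum over pyramidal orders equals the minimum over all orders, so the same is true in the limit.
\hfill$\Box$

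\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from {\sc Partition}, which is NP-complete \cite{GJ79}. It asks whether positive integers $s_1,\ldots,s_n$ with sum $S$ can be split into two groups of equal sum. We may assume that $S$ exceeds any given constant.

(i) We keep the notation of Section~\ref{app:main}. Let $Lh=\av{\lambda h}-\lambda h$, so that $\av{Lh}=0$. The maps $T_a$ and $c_a$ are smooth in $a$, with
\[
T_ah=h+aLh+O(a^2),\qquad c_a(h)=a\av{\lambda h}+O(a^2).
\]
Let $\alpha$ be a sequence of total length $x\le1$, and let $Q_\alpha$ be the sum of the squares of its lengths. Multiplying out the second-order expansions, and using $\sum_{i<j}a_ia_j=(x^2-Q_\alpha)/2$, gives
\begin{align*}
T_\alpha\one&=\one+xL\one+\tfrac12x^2L^2\one+Q_\alpha v_0+O(x^3),\\
N_\alpha(\one)&=x\av{\lambda}+\tfrac12x^2\av{\lambda L\one}+Q_\alpha v_1+O(x^3).
\end{align*}
The vector $v_0$, the number $v_1$ and the error constants depend only on the mixture, and not on the number of tasks.

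Fix a length $b$, and let $\omega$ have total length $y\le1$. By Lemma~\ref{lem:reverse}(ii), the symmetry of $F_b$, and the identity $x^2+y^2=(x+y)^2-2xy$,
\begin{equation}\label{eq:quadratic}
F_{\alpha b\omega}(\one,\one)=C_0-K(b)\,xy+O\bigl((x+y)^3\bigr).
\end{equation}
Here $C_0$ depends on $\alpha$ and $\omega$ only through $x+y$ and $Q_\alpha+Q_\omega$, and
\[
K(b)=\av{\lambda L\one}+F_b(L^2\one,\one)-F_b(L\one,L\one).
\]
If $\av{f}=0$, then $F_b(f,\one)=c_b(f)=-\av{fq^b}/G(b)$, which tends to $-f_1$ as $b\to\infty$. By \eqref{eq:single}, $F_b(f,f)\to0$. Hence
\[
\lim_{b\to\infty}K(b)=\av{\lambda L\one}-(L^2\one)_1=\lambda_1\bigl(\av{\lambda}-\lambda_1\bigr)>0.
\]
Fix a positive integer $b$, depending only on the mixture, with $K=K(b)>0$.

Put $\epsilon=S^{-4}$ and $r=\epsilon^{-3}$, and take tasks of lengths $b,\epsilon s_1,\ldots,\epsilon s_n$. Every order has the form $\alpha b\omega$ with $x+y=\epsilon S$ and $x-y=\epsilon D$, where the integer $D$ is the imbalance of the corresponding split. Since $k_0=\one+O(1/r)$, Lemma~\ref{lem:reverse}(i) and \eqref{eq:quadratic} give
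\begin{equation}\label{eq:gap}
\frac{M(\alpha b\omega)}{m+r}=C_1+\frac{K\epsilon^2}{4}\bigl(D^2+O(1/S)\bigr),
\end{equation}
where $C_1$ does not depend on the order. For large $S$, an optimal sequence therefore has $D=0$ whenever some split does.

(ii) Apply the construction of (i) to a fixed mixture $G$ of two exponentials with rational parameters. We imitate the repairs by a third, very fast phase. Put $\Lambda=\epsilon^{-2}$ and $\delta=1/(1+r\Lambda)$, and consider the machine without repairs that has survival function
\[
\tilde G(x)=\delta G(x)+(1-\delta)e^{-\Lambda x}.
\]
Then
\[
\tilde G(x)/\delta=G(x)+r\Lambda e^{-\Lambda x},\qquad\tilde H(x)/\delta=H(x)+r-re^{-\Lambda x}.
\]
All arguments in \eqref{eq:formula} are at least $\epsilon$, so the exponential terms are at most $S^{20}e^{-S^4}$. The vector $\delta\tilde u$ thus solves the triangular system for $u$ with its entries perturbed by at most this amount. The unperturbed matrix has order at most $S+1$, entries in $[0,1]$ and diagonal entries at least $G(b)$. So its inverse has norm $e^{O(S)}$. It follows that $\tilde M(\sigma)=M(\sigma)+r+o(1)$ as $S\to\infty$, uniformly over the orders $\sigma$. By \eqref{eq:gap}, the gap in $M$ between $D=0$ and $D\ne0$ is at least $K/(8\epsilon)$ for large $S$. So an optimal sequence for the new machine again decides {\sc Partition}.
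\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:fptas}}

We use dynamic programming with the standard trimming technique; see \cite{Woe00}. Let $\ell$ be the length of the input, let $q_i=e^{-\lambda_i}$, and let
\[
\mu_b=\frac1{G(b)}\sum_iw_i(1-q_i^b)(1/\lambda_i+r)
\]
be the expected makespan of a single task of length $b$. This task has phase transition matrix and vector of expected durations
\[
P_b(i,j)=q_i^b\,1_{\{i=j\}}+(1-q_i^b)\frac{w_jq_j^b}{G(b)},\qquad t_b(i)=(1-q_i^b)(1/\lambda_i+r+\mu_b).
\]

Take the tasks in increasing order of length. Each is either appended to a prefix $\alpha$ or put at the front of a suffix $\omega$. By Theorem~\ref{thm:main}, some series of choices gives an optimal sequence $\alpha\omega$. Summarize a partial solution by $(X,\xi,V)$. Here $X=M(\alpha)$, the row vector $\xi$ is the phase distribution after $\alpha$, and $V(i)$ is the expected duration of $\omega$ started in phase $i$. The initial summary is $(0,w,0)$. The two choices for the next task $b$ lead to
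\[
(X+\xi t_b,\ \xi P_b,\ V)\qquad\text{and}\qquad(X,\ \xi,\ t_b+P_bV),
\]
and the final value is $X+\xi V$.

Divide each coordinate axis into $\{0\}$ and the intervals $[(1+\eta)^j,(1+\eta)^{j+1})$, $j\in\mathbb{Z}$. After each step, keep one partial solution from each occupied box. The updates are affine with nonnegative coefficients. By induction, after $j$ steps some retained summary is coordinatewise at most $(1+\eta)^j$ times the summary of the optimal series of choices. The best final value is therefore at most $(1+\eta)^{2n}$ times the minimum.

It remains to count the occupied boxes. If $b$ is the last task of $\alpha$, then
\[
1-e^{-b\min_j\lambda_j}\le\frac{\xi_i}{w_iq_i^b/G(b)}\le1+\frac1{w_i}.
\]
Since $\mu_b\ge b$, each $t_b(i)$ is within a factor $2^{\mathrm{poly}(\ell)}$ of $\mu_b$. Since $\mu_b$ increases with $b$, each of $X$ and $V(i)$ is either zero or within such a factor of $\mu_b$, where $b$ is the longest task of $\alpha$ or of $\omega$, respectively. So every nonzero coordinate is within a factor $2^{\mathrm{poly}(\ell)}$ of one of $n+1$ numbers, and at most $(\mathrm{poly}(\ell)/\eta)^{2d+1}$ boxes are occupied.

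The computation uses only sums, products and quotients of positive numbers, together with the values $e^{-x}$ and $1-e^{-x}$ at rational $x>0$. With floating-point numbers having polynomially many bits in mantissa and exponent, each update can be carried out with relative error at most $\eta$. This costs a further factor $(1+\eta)^{O(n)}$. Taking $\eta=\varepsilon/(Cn)$ for a large constant $C$ completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:flow}}

By the approximation used for Theorem~\ref{thm:main}(i), we may work in the setting of Section~\ref{app:main}. Suppose a sequence is not SPT, and let $\alpha$ be its longest prefix that agrees with SPT. Choose the time unit so that the shortest task after $\alpha$ has length $1$. The sequence is then $\alpha\beta1\gamma$, where $\beta$ is long, the tasks of $\alpha$ have length at most $1$, and those of $\gamma$ have length at least $1$. We show that $\alpha1\beta\gamma$ has a strictly smaller expected flow time.

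Put $h=T_\alpha\one$, $E=E_{\beta,h}$ and $\Phi(\sigma)=F_\sigma(h,k_0)$. Both $h$ and $k_0$ are admissible. Let $\beta$ and $\gamma$ have $l$ and $l'$ tasks, and let $\beta_i$ and $\gamma_j$ be their prefixes with $i$ and $j$ tasks. By Lemma~\ref{lem:reverse}, the decrease in expected flow time is $m+r$ times
\begin{equation}\label{eq:flow}
\sum_{i=1}^{l}\bigl[\Phi(\beta_i)-\Phi(1\beta_{i-1})\bigr]+\sum_{j=0}^{l'}\bigl[\Phi(\beta1\gamma_j)-\Phi(1\beta\gamma_j)\bigr].
\end{equation}
If $\sigma$ consists of $j$ tasks of length at least $1$, then $\Gamma_{\sigma,k_0}\ge0$, and \eqref{eq:evolve} gives
\begin{equation}\label{eq:decay}
\chi_{T_\sigma k_0}\le p^j\chi_{k_0}\quad\text{on }\cP.
\end{equation}

By \eqref{eq:insert}, \eqref{eq:parseval} and \eqref{eq:decay},
\[
\Phi(1\beta_{i-1})-\Phi(\beta_{i-1})\le\sum_p\rho_pp^{i-1}\chi_h\chi_{k_0}.
\]
So the first sum in \eqref{eq:flow} is at least
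\[
\Phi(\beta)-\Phi(\emptyset)-\sum_p\rho_p\,g_l(p)\chi_h\chi_{k_0}\ \ge\ \sum_p\rho_p\chi_{k_0}E,
\]
where we used \eqref{eq:cost} and $g_{|\beta|}(p)\ge g_l(p)$.

The identity \eqref{eq:delta} holds for arbitrary sequences. Together with \eqref{eq:decay} and $\chi_h\bar E>0$, it gives
\[
\Phi(\beta1\gamma_j)-\Phi(1\beta\gamma_j)>-\sum_p\rho_p(1-p)p^j\chi_{k_0}E.
\]
Since $\sum_j(1-p)p^j\le1$, the second sum in \eqref{eq:flow} exceeds $-\sum_p\rho_p\chi_{k_0}E$. Hence \eqref{eq:flow} is positive. Every sequence other than SPT can thus be improved, so SPT minimizes the expected flow time.
\hfill$\Box$

\end{document}
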